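\documentclass{llncs}

\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{hyperref}

\let\phi\varphi
\let\emptyset\varnothing

\newcommand{\Atoms}{\mathbb{A}}
\newcommand{\HSys}{\mathbb{H}}
\newcommand{\TRel}{\mathbb{T}_{\HSys}}
\newcommand{\Dom}{\mathbb{D}}
\newcommand{\pfalse}{\mathfrak{f}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\lfp}{\operatorname{lfp}}
\newcommand{\bparagraph}[1]{\par\vspace{.5\baselineskip}\noindent\textbf{#1} }

\title{Models from Forward and Backward Abstract Interpretation of Horn
Clauses: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
  An analyser of Horn clauses that alternates forward and backward runs
  computes sets of atoms that need not be models of the system.
  A.~Bakhirkin and D.~Monniaux showed how to assemble a model $M_k$ from the
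  results up to the $k$-th forward run, when these results form a descending
  sequence.
  Their proof is an induction on $k$ with a strengthened hypothesis.
  We give a direct proof of a few lines: for a ground clause, we take the first
  backward result that misses one of its atoms, and apply the forward and the
  backward condition at that index.
  The argument shows that $M_1 \cap \cdots \cap M_k$ is a model for every
  sequence of sound runs, descending or not.
  When the forward results descend, this intersection is $M_k$, which gives the
  original theorem.
  A one-clause example shows that, without any descent assumption, $M_k$ itself
  may fail to be a model.
\end{abstract}

\section{Introduction}

Many verification tools state their questions as systems of \emph{constrained
Horn clauses} (CHCs).
A convincing answer to a safety question is then a model of the system that
avoids the goal, since a model can be checked without trusting the tool that
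found it.
A forward abstract interpretation produces a model directly.
For better precision, one can alternate forward and backward analyses, so that
each run looks only at the atoms that the previous run has kept
\cite{cousot99}.
But the later runs discard derivable atoms that are irrelevant to the goal, and
their results are in general no longer models.

A.~Bakhirkin and D.~Monniaux \cite{bm17} showed how to put the discarded atoms
back.
Let $D_1, B_1, D_2, B_2, \ldots$ be the sets of atoms computed by the successive
forward and backward runs of their analysis.
Their main theorem \cite[Proposition~2]{bm17} says that for every $k \geq 1$, the
set
\begin{equation}
  \label{eq:model}
  M_k = D_k \cup \bigcup_{j=1}^{k-1} (D_j \setminus B_j)
\end{equation}
is a model.
The clauses may be non-linear, and the abstract domain is arbitrary.
Their proof \cite[Appendix~A]{bm17} takes the sequence to be descending and
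proceeds by induction on $k$, carrying along an additional invariant about the
discarded atoms.

In this paper, we prove the theorem with no induction and no additional
invariant.
The idea is that each ground clause is accounted for by a single round of the
analysis, namely the first round whose backward result misses one of its atoms,
or the last round if there is none.
This shows that $M_1 \cap \cdots \cap M_k$ is always a model.
If $D_1 \supseteq \cdots \supseteq D_k$, and in particular if the whole sequence
descends, the intersection equals $M_k$, and we obtain the original theorem.
Descent is used in the proof in \cite{bm17} but is not written in the statement
there.
We show in Section~\ref{sec:revisiting} that it cannot simply be dropped from the
claim about $M_k$.

\section{Background}
\label{sec:background}

We recall the setting of \cite{bm17}, from which we need only the definitions.

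\bparagraph{CHCs and Their Models.}
A CHC has the form $P_{n+1} \leftarrow \phi, P_1, \ldots, P_n$ with $n \geq 0$,
where the $P_i$ are uninterpreted predicates applied to terms, $\phi$ is a
constraint over a fixed background structure, and all variables are universally
quantified.
Falsity is treated as an ordinary 0-ary predicate $\pfalse$.
An \emph{atom} is a predicate applied to constants, and $\Atoms$ is the set of
all atoms.

Fix a system $\HSys$ of CHCs.
A valuation of the variables that satisfies $\phi$ turns a clause into a
\emph{ground clause} $(A, a')$, where $A$ is the set of body atoms (empty if
$n = 0$) and $a'$ is the head atom.
The ground clauses of $\HSys$ form its \emph{direct consequence relation}
$\TRel$.
A set $M \subseteq \Atoms$ is a \emph{model} of $\HSys$ if $a' \in M$ whenever
$(A, a') \in \TRel$ and $A \subseteq M$.

\bparagraph{Forward and Backward Transformers.}
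For $X, R \subseteq \Atoms$, the post-condition and the restricted pre-condition
are
\[
\begin{split}
  \post(X) &= \{ a' \mid \exists A \subseteq X.\ (A, a') \in \TRel \}, \\
  \pre|_R(X) &= \{ a \mid \exists A \subseteq R.\ \exists a' \in X.\
    (A, a') \in \TRel \land a \in A \}.
\end{split}
\]
Thus the models are the sets $M$ with $\post(M) \subseteq M$, and the least model
is $\lfp \post$.

\bparagraph{Abstract Iteration Sequence.}
An abstract domain is a partially ordered set $(\Dom, \sqsubseteq)$ with least
and greatest elements $\bot$ and $\top$, a meet $\sqcap$, and a monotone map
$\gamma$ to sets of atoms, where $\gamma(\bot) = \emptyset$ and
$\gamma(\top) = \Atoms$.
As usual, the abstract operations are assumed to be sound:
\begin{gather*}
  \gamma(d) \cap \gamma(r) \subseteq \gamma(d \sqcap r), \qquad
  \post(\gamma(d)) \subseteq \gamma(\post^\sharp(d)), \\
  \pre|_{\gamma(r)}(\gamma(d)) \subseteq \gamma(\pre^\sharp|_r(d)).
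\end{gather*}
For a goal $g \in \Dom$, an \emph{iteration sequence} consists of elements
$b_0 = \top, d_1, b_1, d_2, \ldots$ such that for $i \geq 1$,
\begin{equation}
  \label{eq:sequence}
  \post^\sharp(d_i) \sqcap b_{i-1} \sqsubseteq d_i, \qquad
  \pre^\sharp|_{d_i}(b_i) \sqsubseteq b_i, \qquad
  g \sqcap d_i \sqsubseteq b_i.
\end{equation}
It is \emph{descending} if
$b_0 \sqsupseteq d_1 \sqsupseteq b_1 \sqsupseteq d_2 \sqsupseteq \cdots$.

Let us write $D_i = \gamma(d_i)$ and $B_i = \gamma(b_i)$, so that $B_0 = \Atoms$.
Applying $\gamma$ to the first two inequalities in \eqref{eq:sequence} gives
$\post(D_i) \cap B_{i-1} \subseteq D_i$ and $\pre|_{D_i}(B_i) \subseteq B_i$.
In other words, for every $(A, a') \in \TRel$,
\begin{align}
  A \subseteq D_i \text{ and } a' \in B_{i-1}
    &\quad\Longrightarrow\quad a' \in D_i, \tag{F}\label{eq:F} \\
  A \subseteq D_i \text{ and } a' \in B_i
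    &\quad\Longrightarrow\quad A \subseteq B_i. \tag{B}\label{eq:B}
\end{align}

\bparagraph{Example 1 -- Discarded Atoms.}
Consider the clauses $p \leftarrow \mathit{true}$, $q \leftarrow p$, and
$\pfalse \leftarrow q, r$, with the goal $\{\pfalse\}$.
An imprecise forward run may return $D_1 = \{p, q, \pfalse\}$.
Since $r \notin D_1$, the backward run may return $B_1 = \{\pfalse\}$, and the
next forward run may then return $D_2 = \emptyset$.
The set $D_2$ avoids the goal but is not a model.
Restoring the discarded atoms gives the model $M_2 = \{p, q\}$.

\section{Combining Forward and Backward Results into a Model}
\label{sec:main}

We first prove the model theorem together with its two consequences, and then
compare the proof with the original one.
Our propositions are numbered like their counterparts in \cite{bm17}.

\subsection{The Refined Model}

One use of the theorem is to show that, with exact fixed points, a second forward
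run changes nothing.

\begin{proposition}
  \label{prop:concrete}
  For a set of goal atoms $A_g$, let $L = \lfp \post$ and
  $L' = \lfp \lambda X.\,(A_g \cap L) \cup \pre|_L(X)$.
  Then $L'' = \lfp \lambda X.\,\post(X) \cap L'$ is equal to $L'$.
\end{proposition}

We will derive this from the main result, which we state for plain sets of atoms.
By Section~\ref{sec:background}, it applies to every iteration sequence and every
$k$.

\begin{proposition}
  \label{prop:model}
  Let $k \geq 1$, and let the sets $B_0 = \Atoms, D_1, B_1, \ldots, D_k$ satisfy
  \eqref{eq:F} for $1 \leq i \leq k$ and \eqref{eq:B} for $1 \leq i < k$.
  Define $M_1, \ldots, M_k$ by \eqref{eq:model}.
  Then $M_1 \cap \cdots \cap M_k$ is a model of $\HSys$.
  If $D_1 \supseteq \cdots \supseteq D_k$, this model is $M_k$.
\end{proposition}

\begin{proof}
  Let $(A, a') \in \TRel$ with $A \subseteq M_1 \cap \cdots \cap M_k$, and let
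  $1 \leq m \leq k$.
  We show that $a' \in M_m$.
  Let $i$ be the first index among $1, \ldots, m-1$ with
  $A \cup \{a'\} \not\subseteq B_i$, or $i = m$ if there is none.
  Thus $A \cup \{a'\} \subseteq B_j$ for all $0 \leq j < i$.
  \begin{enumerate}
    \item We have $A \subseteq D_i$, because $A \subseteq M_i$ and $A$ meets no
    set $D_j \setminus B_j$ with $j < i$.
    \item Since $a' \in B_{i-1}$, condition \eqref{eq:F} gives $a' \in D_i$.
    \item If $i < m$, then $a' \notin B_i$, as otherwise \eqref{eq:B} would give
    $A \cup \{a'\} \subseteq B_i$.
  \end{enumerate}
  By steps 2 and 3, $a' \in M_m$.

  For the last claim, $M_{j+1}$ is obtained from $M_j$ by replacing the term
  $D_j$ with $D_{j+1} \cup (D_j \setminus B_j)$.
  So $D_{j+1} \subseteq D_j$ implies $M_{j+1} \subseteq M_j$.
  \qed
\end{proof}

The two consequences now follow along the same lines as in \cite{bm17}.

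\begin{proof}[of Proposition~\ref{prop:concrete}]
  Take $k = 2$, $D_1 = L$, $B_1 = L'$, and $D_2 = L''$.
  The three fixed point equations give the required instances of \eqref{eq:F} and
  \eqref{eq:B}, and also $L'' \subseteq L' \subseteq L$.
  By Proposition~\ref{prop:model}, $L'' \cup (L \setminus L')$ is a model.
  It therefore contains the least model $L$, and with it $L'$.
  Hence $L' \subseteq L''$.
  \qed
\end{proof}

\begin{proposition}
  \label{prop:goal}
  Take any iteration sequence, not necessarily descending.
  If $D_k \cap \gamma(g) = \emptyset$ for some $k \geq 1$ (for instance, if
  $d_k = \bot$), then $\HSys$ has a model that is disjoint from $\gamma(g)$.
\end{proposition}

\begin{proof}
  The third inequality in \eqref{eq:sequence} gives
  $\gamma(g) \cap D_j \subseteq B_j$, so no set $D_j \setminus B_j$ meets
  $\gamma(g)$.
  Hence $M_k$ is disjoint from $\gamma(g)$, and so is the model
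  $M_1 \cap \cdots \cap M_k$.
  \qed
\end{proof}

\subsection{Revisiting the Inductive Proof}
\label{sec:revisiting}

The proof in \cite[Appendix~A]{bm17} separates ground clauses with an empty body
from the others, and treats $k = 1$ and $k = 2$ on their own.
It then passes from $M_k$ to $M_{k+1}$.
For this step, the induction hypothesis is strengthened: if a body lies in $M_k$
and meets the discarded part $\bigcup_{j<k} (D_j \setminus B_j)$, then the head
lies in the discarded part.
The step has three cases, depending on how the body lies relative to $D_k$ and
$D_{k+1}$, and it has to re-establish this invariant.

The invariant is needed there because every ground clause is checked again in
every round.
We let the ground clause determine the round, and use \eqref{eq:F} and
\eqref{eq:B} in that round only.
What makes this work is that the index is chosen by looking at the body and the
head \emph{together}.
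The body then supplies the first premise of \eqref{eq:F}, the head supplies the
second, and \eqref{eq:B} says that if $B_i$ misses an atom of the clause, it
misses the head.
Empty bodies and small values of $k$ need no separate treatment.

\bparagraph{Where Descent Is Needed.}
The proof in \cite{bm17} calls the sequence descending and relies on this.
For example, it applies the fact that $M_k$ is a model to a body contained in
$M_{k+1}$, which requires $M_{k+1} \subseteq M_k$.
Whenever these inclusions hold, $M_1 \cap \cdots \cap M_k = M_k$.
Thus Proposition~\ref{prop:model} gives the original conclusion for every
sequence to which the original argument applies.

The inequalities \eqref{eq:sequence} alone do not imply that $M_k$ is a model,
because they allow a later run to add atoms that an earlier run has excluded.

\bparagraph{Example 2 -- A Sequence That Does Not Descend.}
Let $\HSys$ consist of the single clause $\pfalse \leftarrow p$.
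Let $\Dom$ be the powerset of $\Atoms = \{p, \pfalse\}$ with exact operations,
and let $g = \{\pfalse\}$.
Take
\[
  d_1 = \emptyset, \qquad d_i = \{p\} \text{ for } i \geq 2, \qquad
  b_i = \emptyset \text{ for } i \geq 1.
\]
Every left-hand side in \eqref{eq:sequence} is empty, so this is an iteration
sequence.
But $M_2 = \{p\}$ is not a model.
The intersection $M_1 \cap M_2 = \emptyset$ is one, in agreement with
Proposition~\ref{prop:model}.

\medskip
This does not affect the analysis as it is meant in \cite[Section~3.2]{bm17},
where every element is kept below its predecessor.
Nor can the problem arise if the abstract operations are monotone in all their
arguments and every element is the least solution of its inequalities.
In that case, $b_i \sqsubseteq b_{i-1}$ implies that $d_i$ solves the inequality
for $d_{i+1}$, so $d_{i+1} \sqsubseteq d_i$.
Then $b_i$ solves the inequalities for $b_{i+1}$, so $b_{i+1} \sqsubseteq b_i$.
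Starting from $b_1 \sqsubseteq \top$, we get
$D_1 \supseteq D_2 \supseteq \cdots$, and every $M_k$ is a model.

\section{Related Work}

Patrick and Radhia Cousot describe combinations of forward and backward abstract
interpretation for logic programs \cite{cousot92} and for transition systems
\cite{cousot99}.
The restricted pre-condition for CHCs, the sequence \eqref{eq:sequence}, and the
sets \eqref{eq:model} are due to A.~Bakhirkin and D.~Monniaux \cite{bm17}.
So are the model theorem for descending sequences and the idea of deducing
Propositions~\ref{prop:concrete} and~\ref{prop:goal} from it.
Theirs is the only earlier proof that we know for non-linear clauses and an
arbitrary number of rounds.
What we add is the direct proof, the intersection form that needs no descent, and
Example~2.

B.~Kafle and J.~P.~Gallagher \cite{kg15} combine the two directions by means of
the query-answer, or magic, transformation.
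For a single application of the magic transformation, W.~Drabent
\cite[Appendix~B]{drabent} gives a short proof that the atoms that are answered
or not queried form a model of the original program.
This is the analogue of the case $k = 2$, $D_1 = \Atoms$.
He also checks one clause instance at a time, and our step~1 corresponds to his
observation that a queried atom of this model must be answered.
His argument concerns one round, so the choice of an index does not arise.

More recently, E.~Frenkel, K.~L.~McMillan, O.~Padon, and S.~Shoham
\cite[Theorem~4.13]{fmps26} showed that an incremental forward-backward safety
proof for a transition system can be converted into a safe inductive invariant,
which is a Boolean combination of the formulas used in the proof.
This is a close relative of Proposition~\ref{prop:goal} for linear clauses.
Their backward steps are forward steps of the time-reversed system.
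A clause with several body atoms has no such reversal, and our proof does not use
one.

\section{Conclusion and Future Work}

We have proved the model theorem of A.~Bakhirkin and D.~Monniaux by choosing one
index for a ground clause and applying the forward and the backward condition
there.
For any iteration sequence, the model obtained is $M_1 \cap \cdots \cap M_k$, and
it equals their set $M_k$ when the forward results descend.
Since the proof uses only \eqref{eq:F} and \eqref{eq:B}, a natural next step is to
include it in a formally verified checker for the results of forward-backward
analyses.

\end{document}
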